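# The Price of Learning the Learning Rate: Matching Clairvoyant Schedules under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under concept drift, the accuracy of a moving average or of stochastic gradient descent (SGD) is decided by its sequence of rates. Self-tuning methods such as vSGD and Cogra imitate an oracle that sets these rates with knowledge of the environment. We determine how closely any algorithm can follow such an oracle.

For mean tracking in independent Gaussian noise of effective dimension $D$, we construct a tracker whose cumulative risk is at most $1+O(D^{-2/3})$ times that of the best sequence of forgetting factors, on every drift path and at every horizon. For isotropic noise we prove a matching lower bound $1+\Omega(D^{-2/3})$. Learning an entire schedule therefore costs no logarithm of the horizon, and it becomes free as the dimension grows.

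For smooth strongly convex losses, we give an efficient algorithm that competes with SGD under every learning-rate schedule, with a ratio independent of the horizon and the drift. For Gaussian gradient noise with $D\ge3$, it also competes with oracles that see the true gradient at the current iterate, including the ideal rate of vSGD.

## 1 Introduction

A forecaster in a drifting environment must keep deciding how much of the past to retain. Long memory suppresses noise, and short memory follows change. The right balance varies over time, so what has to be tuned is a whole *schedule*, with one rate for each observation.

Two lines of research address this task. The first adjusts the rate of a single model from the data (Kushner and Yang 1995; Schaul, Zhang, and LeCun 2013). Cogra (Miyaguchi and Kajino 2019) gives this line an explicit target: it defines an oracle rate from the unknown moments, proves that the oracle converges, and then estimates the rate heuristically. The second line combines learners started at different times (Hazan and Seshadhri 2009; Daniely, Gonen, and Shalev-Shwartz 2015). Its guarantees are rigorous, but they carry logarithms of the horizon and do not refer to the risk that a well-scheduled learner actually attains.

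We take that risk as the benchmark. Our oracle knows the entire drift path, including its future, and chooses the best schedule for it. We ask three questions.

- **(Q1)** How close to this oracle can a data-driven tracker come on every path?
- **(Q2)** Can an efficient algorithm compete with it, also for SGD on general losses?
- **(Q3)** What does it cost to give separate rates to groups of coordinates?

Theorem 1 answers **(Q1)**: the optimal ratio is $1+\Theta(D^{-2/3})$. Theorems 2 and 3 answer **(Q2)** with a constant ratio and $O(\log t)$ vector updates per step. Corollary 1 answers **(Q3)**, even when the groups are unknown.

The upper bounds rest on one observation. A schedule cannot recover data that it has forgotten, so it pays in variance for every substantial change of its rate. Its own risk therefore bounds the number of bits needed to describe it.

## 2 Problem Setting

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

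**Mean tracking.** We observe $y_t=g_t+\xi_t\in\mathbb R^d$. The path $g=(g_t)$ is an arbitrary deterministic sequence, and the $\xi_t$ are independent $\mathcal N(0,\Sigma)$. Put
$$\sigma^2=\operatorname{tr}\Sigma>0,\qquad D=\sigma^2/\|\Sigma\|_{\rm op}.$$
Thus $D=d$ for isotropic noise. A *tracker* computes $\hat g_t$ from $y_1,\dots,y_t$. Its risk is $R_T(\hat g)=\sum_{t\le T}\mathbb E\|\hat g_t-g_t\|^2$.

A *schedule* is a deterministic sequence $\eta_t\in[0,1]$ with $\eta_1=1$. It defines the moving average
$$x_t=x_{t-1}+\eta_t(y_t-x_{t-1})=\sum_{s\le t}\omega_{t,s}y_s,\qquad \omega_{t,s}=\eta_s\prod_{s<r\le t}(1-\eta_r).\tag{1}$$
With $m_t=\mathbb Ex_t$, $b_t=m_t-g_t$ and $v_t=\sum_s\omega_{t,s}^2$, we have
$$R_T(x)=\sum_{t\le T}\big(\|b_t\|^2+\sigma^2v_t\big),\qquad v_t=(1-\eta_t)^2v_{t-1}+\eta_t^2.$$

A *forgetting schedule* has $\eta_t=1/\tau_t$, where $\tau_0=0$ and $\tau_t=\lambda_t\tau_{t-1}+1$ for arbitrary forgetting factors $\lambda_t\in[0,1]$. Equivalently, the memory $\tau_t\ge1$ grows by at most one per step. The weights $\omega_{t,s}$ are then nondecreasing in $s$. This class contains exponential discounting, $1/t$ decay, arbitrary restarts, and the Kalman gains of random walks with arbitrary time-varying volatility. We write $\mathrm{OPT}_T(g)$ for the infimum of $R_T(x)$ over forgetting schedules.

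**Forecasting with SGD.** Let $\ell_t$ be independent random losses on $\mathbb R^d$. Their means $\mathcal L_t$ satisfy $\mu I\preceq\nabla^2\mathcal L_t\preceq LI$, and the minimizers $\theta_t^\star$ lie in a known closed convex set $\Theta$. Put $\kappa=L/\mu$. The gradient noise $\xi_t(\theta)=\nabla\ell_t(\theta)-\nabla\mathcal L_t(\theta)$ has mean zero, and we assume the following.

- **(A1)** For $\theta\in\Theta$ and all $u$: $\mathbb E\|\nabla\ell_t(\theta)\|^2\le G^2$ and $\mathbb Ee^{\langle u,\xi_t(\theta)\rangle}\le e^{G^2\|u\|^2/2}$.
- **(A2)** For all $\theta$: $\sigma^2\le\mathbb E\|\xi_t(\theta)\|^2\le G^2+L^2\|\theta-\theta_t^\star\|^2$.

A learner that chooses $\hat\theta_t$ before seeing $\ell_t$ has excess loss $\mathcal E_T=\sum_{t\le T}\mathbb E[\mathcal L_t(\hat\theta_t)-\mathcal L_t(\theta_t^\star)]$. SGD uses $\hat\theta_t=\theta_{t-1}$, where $\theta_t=\theta_{t-1}-\eta_t\nabla\ell_t(\theta_{t-1})$.

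## 3 Existing Method: Cogra

### 3.1 Two Oracle Rates

Cogra inherits from vSGD the ideal learning rate
$$\eta_t^\star=\frac{\|\nabla\mathcal L_t(\theta_{t-1})\|^2}{h_t\,\mathbb E[\|\nabla\ell_t(\theta_{t-1})\|^2\mid\theta_{t-1}]},\tag{2}$$
where $h_t$ is the largest curvature. The moments in (2) are estimated by moving averages. For these averages, Miyaguchi and Kajino introduce a second oracle, which minimizes the risk of the next estimate. Under independent noise it starts at $x_0=0$ and uses
$$1-\eta_t=\frac{\sigma^2}{\sigma^2+\mathbb E\|x_{t-1}-g_t\|^2}.\tag{3}$$
They show that its risk tends to zero on paths of finite total variation.

### 3.2 Discussion

Neither oracle can be run. Cogra's sequential mean tracker substitutes empirical moments into (3), and its authors note that their theorem does not cover this substitution. It is not evident that any algorithm could close the gap, since a schedule has as many free parameters as there are observations.

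## 4 Proposed Methods

We first bound the complexity of a schedule by its risk (Sec. 4.1). This leads to a tracker with the optimal ratio (Sec. 4.2), to efficient algorithms (Secs. 4.3 and 4.4), and to a treatment of coordinate groups (Sec. 4.5). All proofs are in the appendices.

### 4.1 Complexity of a Schedule

A *dyadic interval* of level $k\ge0$ is a set $J=\{i2^k,\dots,(i+1)2^k-1\}$ with $i\ge1$. We use three sets made of consecutive blocks of length $|J|$:

- $J^-$ is the block just before $J$.
- $J^*$ is $J$ together with two blocks on each side.
- $J^\dagger$ is the block just after $J^*$.

Fix $T$ and a possibly random sequence $\alpha_t\in[0,1]$. Call $J$ *interior* if $J^*\cup J^\dagger\subseteq[1,T]$. Call it *calm* if it is interior and
$$\Pr\Big(|J|\sum_{t\in J^*}\alpha_t^2\le\frac19\Big)\ge\frac34.$$
Call it *rough* if it meets $[1,T]$ and is not calm. The *pieces* are the maximal calm intervals and the rough singletons.

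If $2^\nu$ is the largest power of two dividing $t$, define a distribution on the levels $0,\dots,\nu$ by $\pi_t(0)=2^{-\nu}$ and $\pi_t(k)=2^{k-\nu-1}$ for $k\ge1$.

**Lemma 1.** *The pieces partition $[1,T]$. Let $N$ be the number of rough intervals.*

1. *There are at most $2N$ pieces. The sum of $-\ln\pi_t(k)$ over the pieces, where $t$ is the first step and $k$ the level of the piece, is at most $3N$.*
2. *Each step lies in $J^-$ for at most three calm pieces $J$.*
3. *If $\alpha$ is deterministic, $v_0=0$ and $v_t=(1-\alpha_t)^2v_{t-1}+\alpha_t^2$, then $N\le72\sum_{t\le T}v_t+6\log_2(2T)$.*

For a schedule, the weights in (1) sum to one, so $v_t\ge1/t$. Taking $\alpha=\eta$ gives
$$\sigma^2N\le84\,R_T(x).\tag{4}$$

### 4.2 Tracking the Mean by Aggregating Schedules

We use the following *aggregation step*, a form of Q-aggregation (Dai et al. 2014; Bellec 2018). It takes countably many candidates $z_j=a_j+H_jy$, a prior $p$, and $\gamma\in(0,1/2]$. The matrices $H_j$ and $\Sigma$ are diagonal in a common basis. Functions of $H_j$ act on its diagonal entries. Set $\beta=8\|\Sigma\|_{\rm op}/\gamma$, $\bar H_j=\max(H_j,-1)$, and
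$$S_j=\|y-z_j\|^2+2\operatorname{tr}(\Sigma\bar H_j),\qquad \Phi(u)=\sum_jp_j\exp\frac{(1-\gamma)\|z_j-u\|^2-S_j}{\beta}.\tag{5}$$
The step outputs $\hat g=\operatorname{argmin}\Phi$. The new weight $w_j$ is the $j$th term of $\Phi(\hat g)$ divided by $\Phi(\hat g)$.

Our tracker repeats this step over a family of compressed schedules, constructed in Appendix C.

**Theorem 1.**

**(a)** *There is a tracker, using only $\sigma^2$ and $D$, such that for every path $g$ and every $T$,*
$$R_T(\hat g)\le\big(1+CD^{-2/3}\big)\,\mathrm{OPT}_T(g).$$

**(b)** *Let $\Sigma=I_d$ and $T\ge Cd^{4/3}$. For every tracker, even a randomized one that knows $T$, there is a path $g$ with*
$$R_T(\hat g)\ge\big(1+cd^{-2/3}\big)\,\mathrm{OPT}_T(g).$$

Part (a) has no additive term and assumes nothing about the size or regularity of the drift. The exponent arises as follows. On each piece, a forgetting schedule is described by monotone functions, which can be rounded without bias to accuracy $\varepsilon$ using $O(1/\varepsilon)$ bits. Rounding raises the risk by a fraction $O(\varepsilon^2)$, and learning the bits raises it by a fraction $O(1/(\varepsilon D))$. The two balance at $\varepsilon\asymp D^{-1/3}$.

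This tracker is not computationally efficient. A ratio tending to one can also be reached by convex optimization when $D\gg\log^2T$ and the jumps are not too large.

**Proposition 1.** *Given $T\ge2$, there is a tracker that solves one convex program (5) with $T$ terms per step and has the following property. For every $B\ge1$ and every path with $\|g_t-g_{t-1}\|\le B\sigma$,*
$$R_T(\hat g)\le\big(1+CB^2D^{-1/2}\ln T\big)\,\mathrm{OPT}_T(g).$$

### 4.3 Dyadic Tracker

For a constant ratio, it suffices to learn the partition of Lemma 1. Algorithm 1 does this with one candidate per level.

**Algorithm 1: Dyadic weighting**

Start with weight $w(0)=1$ and weight zero on all other levels. For $t=1,2,\dots$:

1. Let $2^\nu$ be the largest power of two dividing $t$.
2. Set $p(k)=\pi_t(k)\sum_{j\le\nu}w(j)$ for $k\le\nu$, and $p(k)=w(k)$ for $\nu<k\le\log_2t$.
3. Obtain candidates $z_k$ and scores $S_k$.
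4. Set $w(k)\propto p(k)e^{-S_k/\beta}$, normalized to sum to one.

The *dyadic tracker* uses $\beta=4\sigma^2$, $z_0=y_t$ and $S_0=\sigma^2$. For $k\ge1$, let $J$ be the level-$k$ interval containing $t$. Then $z_k$ is the average of the observations in $J^-$, or zero in the first interval of the level, and $S_k=\|y_t-z_k\|^2-\sigma^2$. The output is $\sum_kw(k)z_k$. Time per step and memory are $O(d\log(2t))$.

**Theorem 2.** *For every path, every $T$ and every schedule, whether or not it is a forgetting schedule, the dyadic tracker satisfies $R_T(\hat g)\le CR_T(x)$. If $\eta_1\in[0,1]$ and a deterministic $x_0$ are also arbitrary, the bound holds with an added term $C\sigma^2\ln(2T)$.*

The second statement covers the oracle (3).

### 4.4 Dyadic SGD

For general losses, each level runs projected SGD on $\Theta$ afresh in each of its intervals, with $j$th step size $2/(\mu(j+1))$. The last iterate serves as $z_k$ throughout the next interval. In the first interval of a level, $z_k$ is any point of $\Theta$.

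*Dyadic SGD* predicts $\hat\theta_t=\sum_kp(k)z_k$ and runs Algorithm 1 with
$$S_k=\langle\nabla\ell_t(\hat\theta_t),z_k-\hat\theta_t\rangle+\tfrac\mu2\|z_k-\hat\theta_t\|^2,\qquad\beta=4G^2/\mu.$$
It uses $O(\log(2t))$ gradients and projections per step.

**Theorem 3.** *Assume (A1) and (A2). Consider SGD from any deterministic $\theta_0$, with bounded nonnegative rates chosen with full knowledge of the distributions of all the losses. Suppose that either*

**(a)** *the rates are deterministic, or**

**(b)** *each $\eta_t$ is an arbitrary function of the earlier stochastic gradients, and every $\xi_t(\theta)$ is Gaussian with effective dimension at least $3$.*

*Then for every $T$,*
$$\mathcal E_T(\text{dyadic SGD})\le C\kappa^3\frac{G^2}{\sigma^2}\,\mathcal E_T(\text{SGD})+C\kappa\frac{G^2}{\mu}\ln(2T).$$

Case (b) includes the ideal rate (2) and every oracle that plans further ahead. The logarithmic term is paid once, however often the environment changes. It accounts for the comparator's freedom to start at the optimum.

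### 4.5 Grouping the Coordinates

Cogra leaves one choice to the user: which coordinates share a rate. Small groups give the oracle more freedom but make its rates harder to learn. This trade-off can be resolved from the data.

**Corollary 1.** *Let $\Sigma=I_d$. One tracker satisfies, for all $g$ and $T$ and all partitions of the coordinates into groups $B_1,\dots,B_n$,*
$$R_T(\hat g)\le\sum_{j=1}^n\big(1+C|B_j|^{-2/3}\big)\,\mathrm{OPT}_T(g_{B_j})+Cd\ln(2n).$$

### 4.6 Discussion

These results concern new algorithms that keep several candidates. They give no guarantee for Cogra itself. The sharp ratio is proved against forgetting schedules, while the constant ratios hold against all schedules. We have not optimized the constants, and we report no experiments.

The noise must be independent across time, and its scale is an input. Some information about the scale is unavoidable in mean tracking: a constant path in Gaussian noise produces the same data as a noiseless path of independent Gaussian points.

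## 5 Related Work

Adaptive gains have long been studied through stochastic approximation (Kushner and Yang 1995). Lillo, Livieri, and Palmari (2026) learn a filter gain by mirror descent and compare it with a time-varying Kalman oracle in simulations. Other methods compete with time-invariant Kalman filters (Kozdoba et al. 2019), or aggregate a finite family of filters or fixed forgetting factors (Adjakossa, Goude, and Wintenberger 2020; Wang, Goude, and Yao 2026).

For unknown drift, Baby and Wang (2019; 2022) attain minimax rates under variation budgets up to logarithms. Mazzetto and Upfal (2023), Huang and Wang (2023) and Baby et al. (2025) match a bias–variance bound of the best window, up to factors that grow with time. For piecewise constant sources, Merhav (1993) already shows that a change point and a new parameter cost comparable numbers of bits. In offline estimation, asymptotically exact oracle inequalities are known for ordered and monotone shrinkage families (Kneip 1994; Beran and Dümbgen 1998). We know of no earlier result that gives a horizon-free ratio to the actual risk of all time-varying schedules, or that identifies the order of the best ratio.

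Our proofs use several existing tools.

- Lemma 2 adapts the exponential-moment argument of Bellec (2018) to a form that telescopes over time.
- Lemma 3 uses the randomized telescoping of Rhee and Glynn (2015).
- Algorithm 1 is a variant of partition tree weighting (Veness et al. 2013). Its scores come from Leung and Barron (2006) and from the surrogate losses of van Erven and Koolen (2016). The inner step sizes are those of Lacoste-Julien, Schmidt, and Bach (2012).
- Proposition 1 uses fixed share (Herbster and Warmuth 1998; Cesa-Bianchi et al. 2012).
- The lower bound is a van Trees argument (Gill and Levit 1995).

The new elements are the bound on a schedule's complexity by its risk, the stable unbiased compression of forgetting schedules, the matching hard instance, and the treatment of feedback oracles.

## 6 Conclusion and Future Work

A data-driven tracker can match the best clairvoyant forgetting schedule on every drift path, and the optimal relative loss is of order $D^{-2/3}$. Efficient algorithms achieve constant ratios against arbitrary schedules and against both oracles behind Cogra.

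Three problems remain open: attaining the optimal exponent in polynomial time, finding the best ratio achievable with a single model, and allowing dependent data such as vector autoregressions.

## Appendix A: Proof of Lemma 1

Calmness is monotone: if $J$ is calm, $|P|\le|J|$ and $P^*\subseteq J^*$, then $P$ is calm. In particular, dyadic subintervals of a calm interval are calm, so the pieces partition $[1,T]$.

**Part 1.** A calm interval has index $i\ge3$, so it has a dyadic parent. The parent of a calm piece is rough. Hence there are at most $2N$ pieces.

A piece of level $k$ starting at $t$ has $-\log_2\pi_t(k)\le1+\nu-k$. The $\nu-k$ longer dyadic intervals starting at $t$ are rough, and different pieces give different such intervals. The total is at most $3N$.

**Part 2.** Each level has at most one $J$ with $s\in J^-$. Suppose that calm pieces $J$ and $J_1$ satisfy $s\in J^-\cap J_1^-$ and $|J_1|\le|J|/8$. The parent $P$ of $J_1$ has $s\in P^-\cup P$ and $|P|\le|J|/4$. Therefore
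$$P^*\subseteq[s-4|P|,\,s+4|P|]\subseteq J^*.$$
So $P$ is calm, contradicting the maximality of $J_1$. At most three levels can thus occur.

**Part 3.** Each of the at most $\log_2(2T)$ levels has at most six rough intervals that are not interior. For the interior ones we use a counting bound. For any $\varphi_t\ge0$,
$$\#\{J\text{ interior}:\varphi_t\ge1/|J|\text{ for all }t\in J^\dagger\}\le\sum_{t\le T}\ \sum_{k:\,2^{-k}\le\varphi_t}2^{-k}\le2\sum_{t\le T}\varphi_t.\tag{6}$$
This follows by writing $1=\sum_{t\in J^\dagger}1/|J|$ for each counted $J$.

Let $J$ be rough and interior, and let $t\in J^\dagger$. Let $I$ run from the first step of $J^*$ to $t$, so $|I|\le6|J|$. Define $\omega_{t,s}$ from $\alpha$ as in (1), and put $\Pi=\prod_{s\in I}(1-\alpha_s)$.

- If $\Pi\ge1/2$, then $v_t\ge\frac14\sum_{s\in J^*}\alpha_s^2\ge1/(36|J|)$.
- Otherwise $\sum_{s\in I}\omega_{t,s}=1-\Pi>1/2$, and Cauchy–Schwarz gives $v_t\ge1/(24|J|)$.

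Apply (6) with $\varphi_t=36v_t$. ∎

We record two consequences. First, let $k_t$ be the level of the piece containing $t$. In Algorithm 1, $p_t(k_t)=w_{t-1}(k_{t-1})$ inside a piece, and $p_t(k_t)\ge\pi_t(k_t)w_{t-1}(k_{t-1})$ at its first step. Hence, for any scores,
$$\sum_{t\le T}\ln\frac{w_t(k_t)}{p_t(k_t)}\le3N.\tag{7}$$

Second, let $\alpha=\eta$ be a forgetting schedule, and let $s$ lie in a calm interval $J$. The $|J|$ rates starting at $s$ are at least $1/(\tau_s+|J|)$. Calmness gives $|J|^2/(\tau_s+|J|)^2\le1/9$, so $\tau_s\ge2|J|$. Thus
$$|J|\max_{s\in J}\eta_s\le\tfrac12\ \text{ on calm pieces},\qquad\sum_{t\le T}\eta_t\le2N.\tag{8}$$

## Appendix B: The Aggregation Step

For a distribution $\rho$ on the candidates, write $z_\rho=\sum_j\rho_jz_j$ and $V_\rho=\sum_j\rho_j\|z_j-z_\rho\|^2$.

**Lemma 2.** *Let $y=g+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$. Fix $p_j>0$, $a_j$, $H_j$ and a finitely supported $\rho$. The step (5) satisfies*
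$$\|\hat g-g\|^2\le\|z_\rho-g\|^2+\gamma V_\rho+\beta\sum_j\rho_j\ln\frac{w_j}{p_j}+\Lambda,$$
*where $\mathbb E\Lambda\le2\sum_k\rho_k\operatorname{tr}[\Sigma(|H_k|-1)_+]$.*

*Proof.* The numerator of the exponent in (5) is at most $-\frac\gamma2\|y-z_j\|^2+\frac2\gamma\|y-u\|^2-2\operatorname{tr}(\Sigma\bar H_j)$, and $\operatorname{tr}(\Sigma\bar H_j)\ge-\sigma^2$. Hence $\Phi$ is finite and smooth, and the $w$-averages below converge. Since $\Phi$ is strictly convex and coercive, $\hat g$ exists. Stationarity gives $\hat g=z_w$.

Put $U_j=2\langle\xi,z_j-g\rangle-2\operatorname{tr}(\Sigma\bar H_j)$ and $U_\rho=\sum_j\rho_jU_j$. Then $S_j=\|z_j-g\|^2-U_j+\|\xi\|^2$, and
$$\beta\ln(w_j/p_j)=(1-\gamma)\|z_j-\hat g\|^2-S_j-\beta\ln\Phi(\hat g).$$
Average this identity under $\rho$ and under $w$, and subtract:
$$\begin{aligned}\beta\sum_j\rho_j\ln\frac{w_j}{p_j}-\beta\,\mathrm{KL}(w\|p)={}&\|\hat g-g\|^2-\|z_\rho-g\|^2-\gamma V_\rho\\&+\gamma V_w+(1-\gamma)\|z_\rho-\hat g\|^2-\sum_jw_j(U_j-U_\rho).\end{aligned}$$
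Because $\gamma\le1/2$, we have $\gamma V_w+(1-\gamma)\|z_\rho-\hat g\|^2\ge\gamma\sum_jw_j\|z_j-z_\rho\|^2$. Set $X_j=U_j-U_\rho-\gamma\|z_j-z_\rho\|^2$. Jensen's inequality gives
$$\sum_jw_jX_j-\beta\,\mathrm{KL}(w\|p)\le\beta\ln\sum_jp_je^{X_j/\beta}=:\Lambda.$$
This proves the stated inequality. It remains to bound $\mathbb E\Lambda$.

The coordinates of $\xi$ are independent in the common basis. Take one of variance $s^2>0$, rescale it to a standard normal $Z$, and put $b=\beta/s^2\ge8/\gamma$. The rescaled coordinate of $z_j-z_\rho$ is $u+\delta Z$, where $u$ is constant and $\delta$ is the corresponding entry of $H_j-\sum_k\rho_kH_k$. A Gaussian integral gives
$$\mathbb E\exp\frac{2Z(u+\delta Z)-\gamma(u+\delta Z)^2}{b}=Q^{-1/2}\exp\Big(\frac{2(1-\gamma\delta)^2u^2}{b^2Q}-\frac{\gamma u^2}b\Big),$$
with $Q=1-(4\delta-2\gamma\delta^2)/b$. Since $\gamma bQ=\gamma b-2+2(1-\gamma\delta)^2$, the number $Q$ is positive and the last exponential is at most one.

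If $\delta\ge-2$, then $r=4\delta/b\ge-1/2$ and $Q\ge1-r+r^2\ge e^{-r}$. If $\delta<-2$, then $Q$ exceeds its value at $\delta=-2$. In both cases the expectation is at most $\exp(2\max(\delta,-2)/b)$. Coordinates of variance zero contribute a factor of at most one.

For real $h,h'$, checking both branches of the first maximum shows that
$$\max(h-h',-2)-\max(h,-1)+\max(h',-1)\le(|h'|-1)_+.$$
Multiplying over coordinates and using the convexity of $\max(\cdot,-2)$, we obtain
$$\beta\ln\mathbb Ee^{X_j/\beta}\le2\sum_k\rho_k\operatorname{tr}[\Sigma(|H_k|-1)_+]$$
for every $j$. Jensen's inequality finishes the proof. ∎

## Appendix C: Proofs of Theorem 1(a), Corollary 1 and Proposition 1

### C.1 Removing an Adviser

A *decoder* reads a message $M_t$ before step $t$ and outputs $z_t=a_t+H_ty_t$. Here $a_t$ and $H_t$ are determined by $M_{\le t}$ and $y_{<t}$. Messages come from countable sets and have prior probabilities $P(M_t\mid M_{<t})$. The *length* of a message is $-\ln P(M_t\mid M_{<t})$.

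An *adviser* chooses $M_t$ using $g$, $T$, $y_{<t}$ and independent randomness.

Given a decoder, define a tracker as follows. At step $t$, apply (5) with $\gamma=1/2$, with all message histories $M_{\le t}$ as candidates, and with prior $w_{t-1}(M_{<t})P(M_t\mid M_{<t})$.

For any adviser, apply Lemma 2 conditionally on the past and on $M_{\le t}$, with $\rho$ the point mass at the adviser's history. The logarithms telescope, and $w_T\le1$. Therefore
$$R_T(\hat g)\le\mathbb E\sum_{t\le T}\Big(\|z_t-g_t\|^2+2\operatorname{tr}[\Sigma(|H_t|-1)_+]\Big)+16\|\Sigma\|_{\rm op}\,\mathbb E[\text{total length}].\tag{9}$$
The tracker does not depend on the adviser.

### C.2 Unbiased Rounding

We use the following entropy bound (van der Vaart and Wellner 1996, Theorem 2.7.5). For every probability measure $Q$ on $\mathbb R$, the monotone functions with values in $[0,1]$ have a $\delta$-net in $L^2(Q)$ of size at most $e^{C/\delta}$.

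**Lemma 3.** *Let $Q$ have full support on a finite interval, and let $0<\varepsilon\le1$. There is a prior on a countable set of messages, each naming a function, with the following property. Every monotone $f$ with values in $[0,1]$ has a random message of expected length at most $C/\varepsilon$ whose function $\tilde f$ satisfies $\mathbb E\tilde f=f$ and $\mathbb E\|\tilde f-f\|_Q^2\le\varepsilon^2$.*

*Proof.* For $k\ge0$, let $F_k$ be a net of radius $\varepsilon2^{-k}/4$, and let $f_k\in F_k$ be nearest to $f$. Draw $k\ge1$ with probability $P_k=2\cdot3^{-k}$, and put
$$\tilde f=f_0+(f_k-f_{k-1})/P_k.$$
The mean telescopes to $f$. The variance is at most
$$\sum_{k\ge1}\frac{\|f_k-f_{k-1}\|_Q^2}{P_k}\le\frac9{32}\varepsilon^2\sum_{k\ge1}(3/4)^k\le\varepsilon^2.$$
Give the message $(k,f_0,f_{k-1},f_k)$ the prior $P_k/(|F_0||F_{k-1}||F_k|)$. Its expected length is at most $\sum_kP_k(k\ln3+C2^k/\varepsilon)\le C/\varepsilon$. ∎

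### C.3 Compressing a Forgetting Schedule

**Lemma 4.** *There is an absolute $\varepsilon_0>0$ such that each $\varepsilon\in(0,\varepsilon_0]$ has a decoder, with scalar $H_t$, with the following property. For every $g$, $T$ and forgetting schedule, some adviser achieves*
$$\mathbb E\sum_{t\le T}\Big(\|z_t-g_t\|^2+2\sigma^2(|H_t|-1)_+\Big)\le(1+C\varepsilon^2)R_T(x),\qquad\mathbb E[\text{total length}]\le\frac{CR_T(x)}{\varepsilon\sigma^2}.$$

*Proof.* Use the pieces of Lemma 1 with $\alpha=\eta$. For a piece $J=(a,b]$, put
$$\eta_J=\max_{t\in J}\eta_t,\qquad A_t=\prod_{a<r\le t}(1-\eta_r),\qquad R_J=\sum_{t\in J}\mathbb E\|x_t-g_t\|^2.$$
Call $J$ *regular* if $|J|\eta_J\le1/2$. By (8), every other piece is a singleton with $\eta_t>1/2$, which we call a *reset*. At the start of each piece, the adviser sends its level, with prior $\pi_t$, and one bit for its type.

The decoder maintains a surrogate $\tilde x_t$ of $x_t$, with $\tilde x_0=x_0=0$. Write $e_t=\tilde x_t-x_t$. On each piece we will arrange that
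$$e_t=A_te_a+\zeta_t,\tag{10}$$
where $\zeta_t$ has mean zero given all the data and the roundings of earlier pieces, and that
$$\sum_{t\in J}\mathbb E\|\zeta_t\|^2+\tau_b\,\mathbb E\|\zeta_b\|^2\le C\varepsilon^2\Big(\sigma^2+R_J+\sum_{t\in J}\mathbb E\|e_t\|^2\Big).\tag{11}$$
In particular, $\mathbb E\|e_t\|^2=A_t^2\,\mathbb E\|e_a\|^2+\mathbb E\|\zeta_t\|^2$.

**Regular pieces.** Let $h$ be the power of two with $\eta_J\le h<2\eta_J$, and put $W_s=\eta_s/A_s$. Then
$$x_t=x_a+A_t\sum_{a<s\le t}W_s(y_s-x_a).\tag{12}$$
The sequence $A$ is nonincreasing with values in $[1/2,1]$. The sequence $W_s=\omega_{b,s}/A_b$ is nondecreasing with values in $[0,2h]$.

Let $Q$ be the equal mixture of the uniform law on $J$ and the point mass at $b$. The adviser sends $h$ and independent roundings of $A$ and $W/(2h)$ from Lemma 3. These give $\tilde A$ and $\tilde W$. The decoder outputs
$$z_t=\tilde x_t=\tilde x_a+\tilde A_t\sum_{a<s\le t}\tilde W_s(y_s-\tilde x_a).$$
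Put $\delta_{t,s}=\tilde A_t\tilde W_s-A_tW_s$, which has mean zero. Since $A_t\sum_{a<s\le t}W_s=1-A_t$, identity (10) holds with $\zeta_t=\sum_{a<s\le t}\delta_{t,s}(y_s-\tilde x_a)$.

By independence of the two roundings,
$$\chi_t:=\sum_{s\in J}\mathbb E\delta_{t,s}^2=\sum_{s\in J}\big(\mathbb E[\tilde A_t^2]\operatorname{Var}\tilde W_s+W_s^2\operatorname{Var}\tilde A_t\big)\le C|J|h^2(\varepsilon^2+\operatorname{Var}\tilde A_t).$$
The choice of $Q$ gives $\sum_{t\in J}\operatorname{Var}\tilde A_t\le2|J|\varepsilon^2$ and $\operatorname{Var}\tilde A_b\le2\varepsilon^2$. Also $|J|h\le1$ and $\tau_b\le1/\eta_J+|J|\le3/h$. Hence
$$\sum_{t\in J}\chi_t+\tau_b\chi_b\le C\varepsilon^2.\tag{13}$$
The noise on $J$, the new roundings and $\tilde x_a$ are mutually independent. Cauchy–Schwarz therefore gives
$$\mathbb E\|\zeta_t\|^2\le\chi_t\Big(\sigma^2+\sum_{s\in J}\mathbb E\|g_s-\tilde x_a\|^2\Big).\tag{14}$$

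Let $Y=\sum_{s\in J}\mathbb E\|g_s-x_a\|^2$. The coefficients $A_tW_s$ in (12) are at most $1/(2|J|)$, so $\sum_{t\in J}\mathbb E\|x_t-x_a\|^2\le(Y+\sigma^2)/4$. Thus $Y\le2R_J+(Y+\sigma^2)/2$, that is, $Y\le4R_J+\sigma^2$. Moreover, $A_t\ge1/2$ implies $|J|\,\mathbb E\|e_a\|^2\le4\sum_{t\in J}\mathbb E\|e_t\|^2$. Inserting these two bounds into (14) and using (13) proves (11).

Finally, $H_t=\eta_t+\delta_{t,t}$ with $\eta_t\le1/2$. So $(|H_t|-1)_+\le(|\delta_{t,t}|-\frac12)_+\le\delta_{t,t}^2/2$. By (13), the expected penalty on $J$ is at most $C\varepsilon^2\sigma^2$.

**Resets.** Here $J=\{t\}$ and $A_t=1-\eta_t$. Put
$$x_t^\circ=y_t+A_t(\tilde x_a-y_t)=x_t+A_te_a.$$
Jumps of $g$ may be arbitrarily large, so no fixed precision for $A_t$ suffices for the state. We encode the output and the state separately.

Before step $t$, the adviser sends $A'$, which is $A_t$ rounded down to a multiple of $\varepsilon^2$. Under a uniform prior this has length at most $C/\varepsilon$. The output is $z_t=y_t+A'(\tilde x_a-y_t)$, which has no penalty. Its risk is
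$$A'^2\,\mathbb E\|\tilde x_a-g_t\|^2+(1-A')^2\sigma^2\le\mathbb E\|x_t^\circ-g_t\|^2+2\varepsilon^2\sigma^2.$$

After seeing $y_t$, the adviser rounds $\|x_t^\circ-y_t\|/(\varepsilon\sigma)$ without bias to an adjacent integer $n\ge0$. It includes $n$ in the next message, with prior $2^{-n-1}$. The decoder obtains $\tilde x_t$ by moving from $y_t$ a distance $n\varepsilon\sigma$ in the direction of $\tilde x_a$.

Then $\zeta_t=\tilde x_t-x_t^\circ$ is conditionally centered, and $\|\zeta_t\|\le\varepsilon\sigma$. Since $\tau_t<2$, both (10) and (11) hold. We also have $\mathbb E\|x_t^\circ-g_t\|^2\le\mathbb E\|\tilde x_t-g_t\|^2$, and hence
$$\mathbb En\le\frac{C}{\varepsilon\sigma^2}\big(\sigma^2+\mathbb E\|\tilde x_t-g_t\|^2\big).\tag{15}$$

**Accumulated error.** A forgetting schedule satisfies
$$(1+\tau_t)(1-\eta_t)^2=(\tau_t-1)(1-\eta_t^2)\le\tau_{t-1}.$$
Multiplying by $A_{t-1}^2$ and summing over $J$ gives $\sum_{t\in J}A_t^2+\tau_bA_b^2\le\tau_a$. With (10) and (11), this yields
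$$\sum_{t\in J}\mathbb E\|e_t\|^2+\tau_b\mathbb E\|e_b\|^2\le\tau_a\mathbb E\|e_a\|^2+C\varepsilon^2\Big(\sigma^2+R_J+\sum_{t\in J}\mathbb E\|e_t\|^2\Big).$$
Choose $\varepsilon_0$ with $C\varepsilon_0^2\le1/2$ and sum over the pieces. By (4),
$$\sum_{t\le T}\mathbb E\|e_t\|^2\le C\varepsilon^2R_T(x).$$
By (10), $e_t$ has mean zero given the data. So $\mathbb E\|\tilde x_t-g_t\|^2=\mathbb E\|x_t-g_t\|^2+\mathbb E\|e_t\|^2$. Penalties and reset outputs add at most $C\varepsilon^2\sigma^2N$. This proves the risk bound.

**Length.** Levels and types cost $CN$ in total. The roundings and the values $A'$ cost $CN/\varepsilon$. By (15), the integers $n$ cost $CR_T(x)/(\varepsilon\sigma^2)$.

The integer $\log_2h$ is sent as a difference from its previous value, initially zero, with a two-sided geometric prior. This costs at most $C(N+\sum_{t\ge2}|\ln\tau_t-\ln\tau_{t-1}|)$. Each upward increment of $\ln\tau_t$ is at most $\eta_{t-1}$, and $\ln\tau_T\ge\ln\tau_1=0$. So the last sum is at most $2\sum_t\eta_t\le4N$ by (8). Inequality (4) completes the proof. ∎

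**Proof of Theorem 1(a).** Inserting Lemma 4 into (9) gives
$$R_T(\hat g)\le\Big(1+C\varepsilon^2+\frac{C}{\varepsilon D}\Big)R_T(x)$$
for every forgetting schedule. Take $\varepsilon=\varepsilon_0D^{-1/3}$. The decoder does not depend on $T$. Since $H_t$ is scalar, (5) uses only $\sigma^2$ and $D$. ∎

**Proof of Corollary 1.** The first message gives $n$ and the group label of each coordinate, with prior $n^{-d}/(n(n+1))$. On each group $B_j$, run the decoder of Lemma 4 with $\varepsilon=\varepsilon_0|B_j|^{-1/3}$. The combined $H_t$ is diagonal, so (9) applies. Risks, penalties and lengths add over the groups. ∎

### C.4 Proof of Proposition 1

For $r=1,\dots,T$, let $z_{r,t}$ be the average of $y_{\min(r,t)},\dots,y_t$. Apply (5) with $\gamma=1/(2\sqrt D)$, so that $\beta=16\sigma^2/\sqrt D$. Take $p_1$ uniform and $p_{t+1}(r)=(1-1/T)w_t(r)+T^{-2}$. These candidates incur no penalty in Lemma 2.

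Fix a forgetting schedule. With $\omega_{t,0}=0$, define
$$\rho_t(r)=(\omega_{t,r}-\omega_{t,r-1})(t-r+1)\qquad(r\le t).$$
This is a probability vector with $z_{\rho_t}=x_t$. It satisfies $\rho_t\ge(1-\eta_t)\rho_{t-1}$, where $\rho_0=0$. So the positive part of $\rho_t-\rho_{t-1}$ has mass at most $\eta_t$.

We have $0\le-\ln p_t\le2\ln T$ and $\ln w_t\le\ln p_{t+1}+2/T$. Summation by parts gives
$$\sum_t\sum_r\rho_t(r)\ln\frac{w_t(r)}{p_t(r)}\le2+2\ln T\sum_t\eta_t.$$

Next, Jensen's inequality gives $\mathbb EV_{\rho_t}\le\sigma^2\eta_t+\Omega_t$, where $\Omega_t=\sum_s\omega_{t,s}\|g_s-m_t\|^2$. Here $\Omega_1=0$ and $\Omega_t\le(1-\eta_t)\Omega_{t-1}+\eta_t\|g_t-m_{t-1}\|^2$. Monotonicity gives $\omega_{t,s}\le1/(t-s+1)$, so
$$\sum_t\Omega_t\le(1+\ln T)\sum_{s\ge2}\|g_s-m_{s-1}\|^2.$$
If $\eta_s\le1/2$, the last summand is at most $4\|b_s\|^2$. Otherwise $v_s\ge1/4$, and the summand is at most $2\|b_{s-1}\|^2+8B^2\sigma^2v_s$.

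By (4) and (8), $\sigma^2\sum_t\eta_t\le CR_T(x)$. Summing Lemma 2 over $t$ proves the claim. ∎

## Appendix D: Proof of Theorem 1(b)

We construct a random path whose optimal gains fluctuate too quickly to be learned.

**The prior.** Let $K=\lceil d^{1/3}\rceil+1$, so that $d\le K^3\le27d$. Draw $\eta_1,\eta_2,\dots$ independently from the density $f$ on $[1/(K+1),1/K]$ obtained by rescaling $u^5(1-u)^5$. This density vanishes at the endpoints, and $(f'/f)(\eta_s)$ has $L^4$ norm at most $CK^2$.

Put $\eta_0=1/K$ and, in this appendix, $\tau_t=1/\eta_t$ for all $t\ge0$. Given $\eta$, let $g_0\sim\mathcal N(0,\eta_0I)$, and let $g$ have independent increments $\mathcal N(0,q_tI)$, where
$$q_t=\frac1{\tau_t-1}-\frac1{\tau_{t-1}}\in\Big[0,\frac2{K^2-1}\Big].$$
Set $x_0=0$, $u_t=y_t-x_{t-1}$ and $x_t=x_{t-1}+\eta_tu_t$. Given $\eta$, this is the Kalman filter. The law of $g_t$ given $\eta$ and $y_{\le t}$ is $\mathcal N(x_t,\eta_tI)$. Given $\eta$, the $u_t$ are independent $\mathcal N(0,I/(1-\eta_t))$.

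Hence every tracker satisfies
$$\mathbb E\|\hat g_t-g_t\|^2=\mathbb E\|x_t-g_t\|^2+\mathbb E\|\hat g_t-x_t\|^2.\tag{16}$$

**Excess risk per step.** We show that the last term is at least $c$ for $t\ge K$. We may assume it is finite. Regard $x_r$ and $u_r$ as functions of $(\eta,y)$, and write $\partial_s=\partial/\partial\eta_s$ for $t-K<s\le t$. Then $\partial_su_s=0$, and for $s\le r\le t$,
$$\partial_sx_r=A_{s,r}u_s,\qquad A_{s,r}=\prod_{s<i\le r}(1-\eta_i)\in[1/e,1].$$
The joint density of $(\eta_1,\dots,\eta_t,y_{\le t})$ is proportional to
$$\prod_{r\le t}f(\eta_r)(1-\eta_r)^{d/2}e^{-(1-\eta_r)\|u_r\|^2/2}.$$
Its logarithmic derivative in $\eta_s$ is
$$F_s=\frac{f'}{f}(\eta_s)+\frac12\Big(\|u_s\|^2-\frac d{1-\eta_s}\Big)+\sum_{s<r\le t}A_{s,r}\langle u_r,u_s\rangle.$$
Given $\eta$, the second term is a scaled centered chi-square variable. Given $\eta$ and $u_s$, the third is centered Gaussian with variance at most $2K\|u_s\|^2$. Thus
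$$\|F_s\|_{L^4}\le C\big(K^2+\sqrt{Kd}\big)\le CK^2.$$

For fixed $y$, the estimate $\hat g_t$ does not depend on $\eta_s$. Integration by parts in $\eta_s$ gives
$$\mathbb E\big[\langle\hat g_t-x_t,u_s\rangle F_s\big]=\mathbb E\big[A_{s,t}\|u_s\|^2\big]\ge d/e.\tag{17}$$

Let $U$ be the $d\times K$ matrix with columns $u_s$. Given $\eta$, its entries are independent centered Gaussians of variance at most two. The standard norm bound (Vershynin 2018, Theorem 4.4.5) gives $\mathbb E\|U\|_{\rm op}^4\le C(d+K)^2\le Cd^2$. Therefore
$$\mathbb E\Big\|\sum_sF_su_s\Big\|^2\le\sum_s\mathbb E\big[\|U\|_{\rm op}^2F_s^2\big]\le CdK^5.$$
Summing (17) over $s$ and applying Cauchy–Schwarz, we obtain
$$\mathbb E\|\hat g_t-x_t\|^2\ge\frac{(Kd/e)^2}{CdK^5}\ge c.$$

**Comparison with the oracle.** The sequence $\tau'_t=\min(t,\tau_t)$ defines a forgetting schedule, independent of the noise. Let $x'$ be its moving average.

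For $t\le K$ we have $\mathbb E[\|y_t\|^2\mid\eta]\le3d$, so $\mathbb E\|x'_t-x_t\|^2\le12d$. After step $K$ the two filters use the same rates, and their difference contracts by a factor of at most $1-1/(K+1)$ per step. Identity (16) also holds with $x'_t$ in place of $\hat g_t$.

Put $R^\circ=\sum_{t\le T}\mathbb E\|x_t-g_t\|^2\le Td^{2/3}$. Averaging over the prior,
$$\mathbb E\,\mathrm{OPT}_T(g)\le R^\circ+CdK,\qquad\mathbb ER_T(\hat g)\ge R^\circ+c(T-K).$$
If $T$ is at least a large enough multiple of $d^{4/3}$, then $\mathbb E[R_T(\hat g)-\mathrm{OPT}_T(g)]\ge cT/2$ and $\mathbb E\,\mathrm{OPT}_T(g)\le2Td^{2/3}$. Some path therefore satisfies $R_T(\hat g)\ge(1+\frac c4d^{-2/3})\mathrm{OPT}_T(g)$. ∎

## Appendix E: Proof of Theorem 2

Fix a step and condition on the past. For every $k$, including $k=0$, we have $\nabla_yS_k=2(y-z_k)$. Hence the Jacobian of $\hat g=\sum_kw(k)z_k$ is
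$$w(0)I+\frac2\beta\sum_kw(k)(z_k-\hat g)(z_k-\hat g)^\top.$$
Stein's identity and $\beta\ge4\|\Sigma\|_{\rm op}$ give
$$\mathbb E\|\hat g-g\|^2=\mathbb E\Big[\|y-\hat g\|^2+2\operatorname{tr}\Big(\Sigma\frac{\partial\hat g}{\partial y}\Big)-\sigma^2\Big]\le\mathbb E\sum_kw(k)S_k.$$
For every $j$,
$$\sum_kw(k)S_k+\beta\,\mathrm{KL}(w\|p)=S_j+\beta\ln\frac{w(j)}{p(j)},\qquad\mathbb ES_j=\mathbb E\|z_j-g\|^2.$$
Use the pieces for $\alpha=\eta$. By (7), $R_T(\hat g)$ exceeds the risk of the candidates $z_{k_t}$ by at most $12\sigma^2N$.

A singleton piece contributes $\sigma^2$ to that risk. Any other piece $J$ is calm. With $I=J^-\cup J$, it contributes at most $\sigma^2+2\sum_{t\in I}\|g_t-u\|^2$ for every $u\in\mathbb R^d$.

On $I$ we have $\eta_t\le1/3$, so
$$\|m_t-m_{t-1}\|=\frac{\eta_t}{1-\eta_t}\|b_t\|\le\tfrac32\eta_t\|b_t\|.$$
Let $u$ be the value of $m_t$ at the first step of $I$. Calmness and Cauchy–Schwarz give $\|m_t-u\|^2\le\frac1{4|J|}\sum_{s\in I}\|b_s\|^2$ on $I$. Hence $\sum_{t\in I}\|g_t-u\|^2\le3\sum_{t\in I}\|b_t\|^2$.

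By Lemma 1(2), each step belongs to at most four such sets $I$. Altogether,
$$R_T(\hat g)\le24\sum_{t\le T}\|b_t\|^2+14\sigma^2N.$$
Inequality (4) gives the first statement, and Lemma 1(3) gives the second. ∎

## Appendix F: Proof of Theorem 3

For the comparator SGD, put $e_t=\theta_{t-1}-\theta_t^\star$ and $r_t=\mathbb E\|e_t\|^2$. Strong convexity gives
$$\sum_{t\le T}r_t\le2\mathcal E_T(\text{SGD})/\mu.\tag{18}$$
Use the pieces for $\alpha_t=\min(1,L\eta_t)$. They are deterministic even when the rates are random. For a calm piece, define
$$O_J=\min_u\sum_{t\in J^-\cup J}\|\theta_t^\star-u\|^2.$$
The minimizer $u_J$ is an average of points of $\Theta$, so it lies in $\Theta$.

**Step 1: the cost of weighting.** By (A1), $\|\nabla\mathcal L_t\|\le G$ on $\Theta$. So $\Theta$ has diameter at most $2G/\mu$, and each of its points has excess loss at most $G^2/(2\mu)$.

Put $f_k=\langle\nabla\mathcal L_t(\hat\theta_t),z_k-\hat\theta_t\rangle/\beta$. Then $|f_k|\le G\|z_k-\hat\theta_t\|/\beta\le1/2$. Conditionally on the past, (A1) gives
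$$\mathbb Ee^{-S_k/\beta}\le\exp\Big(-f_k-\frac{3G^2\|z_k-\hat\theta_t\|^2}{2\beta^2}\Big)\le e^{-f_k-f_k^2}\le1-f_k.$$
Since $\sum_kp(k)f_k=0$, the normalizer $Z=\sum_kp(k)e^{-S_k/\beta}$ has $\mathbb E\ln Z\le0$. Strong convexity now yields
$$\mathbb E[\mathcal L_t(\hat\theta_t)-\mathcal L_t(z_k)]\le-\mathbb ES_k\le\beta\,\mathbb E\ln\frac{w(k)}{p(k)}.$$
By (7), dyadic SGD loses at most $12NG^2/\mu$ relative to the candidates $z_{k_t}$.

**Step 2: the candidates.** Let $J$ be a calm piece of length $m$. Let $E_j$ be the mean squared distance to $u_J$ after $j$ steps of the run on $J^-$. For every $\theta$,
$$\langle\nabla\mathcal L_t(\theta),\theta-u_J\rangle\ge\tfrac\mu2\|\theta-u_J\|^2-\tfrac L2\|u_J-\theta_t^\star\|^2.$$
If $t$ is the $j$th step of $J^-$, it follows that
$$E_j\le\frac{j-1}{j+1}E_{j-1}+\frac{2\kappa}{j+1}\|u_J-\theta_t^\star\|^2+\frac{4G^2}{\mu^2(j+1)^2}.$$
Multiplying by $j(j+1)$ and summing gives $mE_m\le2\kappa\sum_{t\in J^-}\|u_J-\theta_t^\star\|^2+4G^2/\mu^2$. By smoothness, the candidate's excess loss on $J$ is at most $2\kappa LO_J+4\kappa G^2/\mu$. Adding the rough singletons and Step 1,
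$$\mathcal E_T(\text{dyadic SGD})\le C\kappa\frac{G^2}\mu N+2\kappa L\sum_{\text{calm pieces}}O_J.\tag{19}$$

**Step 3: the drift on a calm piece.** Let $I=J^-\cup J$. For $t\in I$, set $\tilde\eta_t=\eta_t$ if $m\sum_{s\in I,s\le t}\alpha_s^2\le1/9$, and $\tilde\eta_t=0$ otherwise. These rates are predictable, and $\sum_{t\in I}L^2\tilde\eta_t^2\le1/(9m)$. By (A2), the martingale $M_t=\sum_{s\in I,s\le t}\tilde\eta_s\xi_s(\theta_{s-1})$ satisfies
$$\mathbb E\|M_t\|^2\le\frac1{9m}\Big(\frac{G^2}{L^2}+\sum_{s\in I}r_s\Big).$$
By calmness, $\tilde\eta=\eta$ on all of $I$ with probability at least $3/4$. On that event, if $u$ is the SGD iterate just before $I$,
$$\theta_t^\star-u=-e_t-\sum_{s\in I,\,s<t}\eta_s\nabla\mathcal L_s(\theta_{s-1})-M_{t-1}.$$
The middle term has squared norm at most $\frac1{9m}\sum_{s\in I}\|e_s\|^2$. So on that event,
$$O_J\le\tfrac{11}3\sum_{t\in I}\|e_t\|^2+3\sum_{t\in I}\|M_{t-1}\|^2.$$
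The number $O_J$ is deterministic. Taking expectations gives $O_J\le6\sum_{t\in I}r_t+G^2/L^2$. By Lemma 1(1) and 1(2),
$$\sum_{\text{calm pieces}}O_J\le24\sum_{t\le T}r_t+2NG^2/L^2.\tag{20}$$

Since $\sigma\le G$, the theorem follows from (18)–(20) once we prove
$$N\le C\frac{L^2}{\sigma^2}\sum_{t\le T}r_t+6\log_2(2T).\tag{21}$$
Let $\theta'$ be an independent copy of the SGD run, and mark its quantities with primes. Write $\operatorname{Var}\theta_t=\frac12\mathbb E\|\theta_t-\theta'_t\|^2$, so that $\operatorname{Var}\theta_{t-1}\le r_t$.

**Step 4: proof of (21) in case (a).** The map $\theta\mapsto\theta-\eta_t\nabla\mathcal L_t(\theta)$ multiplies distances by at least $1-\alpha_t$. By (A2),
$$\operatorname{Var}\theta_t\ge(1-\alpha_t)^2\operatorname{Var}\theta_{t-1}+\alpha_t^2\sigma^2/L^2.$$
Thus $v_{t-1}\le L^2r_t/\sigma^2$. For a rough interior $J$ and $t\in J^\dagger$, the proof of Lemma 1(3) also gives $v_{t-1}\ge1/(36|J|)$, because the window ending at $t-1$ still contains $J^*$. Apply (6).

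**Step 5: proof of (21) in case (b).** A feedback oracle could try to steer the two runs back together after noise has separated them. We show that doing so costs risk.

Realize the Gaussian noise of step $t$ by a Brownian increment on the real interval $[t-1,t]$, and interpolate the mean step linearly. During this step, $\Delta=(L/\sigma)(\theta-\theta')$ is an Itô process. Its drift $u$ and covariance rate $\Gamma$ are determined at time $t-1$. Put $q=\operatorname{tr}\Gamma$ and $\psi_t=L^2(\|e_t\|^2+\|e'_t\|^2)/\sigma^2$. The assumptions give
$$q\ge L^2(\eta_t^2+\eta_t'^2)\ge\alpha_t^2,\qquad\|\Gamma\|_{\rm op}\le q/3,\qquad\|u\|^2\le q\psi_t.$$

For each power of two $m\le T$, let $z=m\|\Delta\|^2$ and $X_m=1-(1+z)^{-1/4}$. By Itô's formula, the drift of $X_m$ is at least
$$\frac{(1+z)^{-5/4}}4\Big(mq-2\sqrt{mq\,z\psi_t}-\frac56mq\Big)\ge\frac{mq}{48}(1+z)^{-5/4}-n_m,\tag{22}$$
where $n_m=3z(1+z)^{-5/4}\psi_t$. The stochastic integral is a martingale, because $X_m$ has bounded gradient in $\Delta$ and $\mathbb Eq<\infty$.

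Since $z(1+z)^{-5/4}\le\min(z,z^{-1/4})$, summing over powers of two gives $\sum_mn_m\le C\psi_t$. For an interior $J$ of length $m$, let $n_J$ be the expected integral of $n_m$ over the steps of $J^*\cup J^\dagger$. Each step belongs to at most six such sets per level, so
$$\sum_Jn_J\le C\frac{L^2}{\sigma^2}\sum_{t\le T}r_t.\tag{23}$$

Now let $J$ be rough and interior. Starting from the beginning of $J^*$, let $\varsigma$ be the first time at which $z\ge1$ or $m\int q\ge1/9$. If neither occurs within $J^*$, let $\varsigma$ be the end of $J^*$. By roughness, with probability more than $1/4$ one of the two conditions holds at $\varsigma$. So one of them has probability at least $1/8$.

- If it is the first, then $\mathbb EX_m(\varsigma)\ge(1-2^{-1/4})/8$.
- If it is the second, then (22) and $z\le1$ before $\varsigma$ give $\mathbb EX_m(\varsigma)\ge2^{-5/4}/(48\cdot72)-n_J$.

In both cases $\mathbb EX_m(\varsigma)\ge c_0-n_J$ for an absolute $c_0>0$. Apply (22) again after $\varsigma$, and use $X_m\le z/4$. For every $t\in J^\dagger$,
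$$c_0-2n_J\le\mathbb EX_m(t-1)\le\frac{mL^2r_t}{2\sigma^2}.$$
Therefore either $n_J\ge c_0/4$, or $L^2r_t/(c_0\sigma^2)\ge1/m$ throughout $J^\dagger$. Intervals of the first kind are counted by (23), and those of the second by (6). This proves (21) and the theorem. ∎
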